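# The Minimax Value of a Similarity Graph in Online Multi-Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online multi-kernel learning (MKL) is expensive when the dictionary is large, and graphs linking similar kernels have been proposed to lower its cost. This paper determines how much such a graph can achieve. For every table of pairwise kernel distances, the minimax regret under convex Lipschitz losses is found, up to logarithmic factors, in two models of computation. If the learner selects a bounded number of kernels per round, similarity is useful only for discarding near-duplicates: it is optimal to keep one dominating set and then ignore the graph. This is in sharp contrast with prediction from fixed experts. If the learner pays for individual kernel values, similarity helps across a range of scales, and an algorithm built on a spanning forest is optimal for every budget. For a fine one-parameter dictionary, the first model forces regret $T^{3/4}$, whereas the second permits $\sqrt T$ for the price of one kernel matrix.

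## 1 Introduction

A kernel method is only as good as its kernel, and a suitable kernel is rarely known before the data arrive. Online MKL addresses this by competing with the best function from a dictionary of $N$ kernels (Hoi et al., 2013; Shen et al., 2019). Standard algorithms evaluate the whole dictionary in each of the $T$ rounds.

One way to save work is to evaluate only a few kernels per round, as in prediction with limited advice (Seldin et al., 2014). This gives regret $\tilde O(\sqrt{NT})$ (Liao and Li, 2021; see also Li and Liao, 2022; Li et al., 2024). Another is to evaluate only part of each kernel matrix. The limits of that approach have been studied for a single kernel by Cesa-Bianchi et al. (2015) and Fernandez et al. (2019). Neither line of work uses relations among the kernels.

Large dictionaries, however, contain many similar kernels. Ghari and Shen (2021) proposed to measure similarity by squared $L^2$ distance, to join similar kernels in a feedback graph (Mannor and Shamir, 2011), and to evaluate one neighborhood per round. They obtained regret $O(T^{3/4})$ with a fixed number of kernels per round, and $O(\sqrt T)$ with up to $N$. The distances guide their algorithms but do not appear in these rates. What the distances are worth was left open.

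This paper answers that question in both cost models. Let $\alpha_\gamma$ be the independence number of the graph joining kernels at squared distance at most $\gamma$. With any fixed number $M\ge2$ of kernels per round, the minimax regret is
$$\tilde\Theta\Big(\sup_{0<\gamma\le1}\min\{\gamma^{1/4}T,\sqrt{\alpha_\gamma T}\}\Big),$$
and pruning alone attains it (Theorem 4). When individual kernel values are counted, regret $T/\sqrt n$ costs, up to logarithmic factors in both quantities,
$$nT+n^2\sup_{n^{-2}\le\gamma\le n^{-2/3}}\gamma\,\alpha_\gamma$$
evaluations (Theorem 5). Each lower bound holds separately for every distance table, and against adaptive randomized learners.

## 2 Preliminaries

An instance consists of kernels $\kappa_1,\dots,\kappa_N$, inputs $x_1,\dots,x_T$ and losses $\ell_1,\dots,\ell_T$, all fixed in advance. In round $t$ the learner predicts $\hat y_t$ and then receives $\ell_t$. Let $K_i$ be the $T\times T$ Gram matrix of $\kappa_i$, and let $\mathbb B_i$ be the unit ball of its reproducing kernel Hilbert space. The regret is
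$$\mathbb E\sum_{t}\ell_t(\hat y_t)-\min_i\min_{f\in\mathbb B_i}\sum_t\ell_t(f(x_t)).$$
An instance is *admissible* if it satisfies the following assumptions.

**(as1)** Each $\ell_t:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.

**(as2)** Each kernel is positive semidefinite (PSD), with $\kappa_i(x,x)\le1$.

**(as3)** $T^{-2}\|K_i-K_j\|_F^2\le\Delta_{ij}$, where the table $\Delta$ is known and $\sqrt{\Delta}$ is a pseudometric.

Assumption (as3) uses the squared $L^2$ distance of Ghari and Shen, taken over pairs of inputs. The hard instances below obey the stronger entrywise bound $|K_i-K_j|\le\sqrt{\Delta_{ij}}$. Both theorems therefore also hold for the uniform distance, which can be computed before any data arrive.

The learner knows $T$ and $\Delta$, and accesses the inputs only through kernel values.

- In the **selection model**, it selects at most $M$ kernels in each round, possibly one after another. It may read $K_i(s,t)$ if kernel $i$ was selected in both rounds $s$ and $t$.
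- In the **entry model**, it may read any $K_i(s,t)$ once both inputs have arrived, up to $Q$ entries in total.

The minimax regrets over admissible instances are denoted by $R^{\rm sel}(\Delta,M)$ and $R^{\rm ent}(\Delta,Q)$. Both are $\Omega(\sqrt T)$, as constant kernels with random linear losses show.

Throughout, $\Lambda=\log_2(2NT)$, the notation $\tilde O$ hides powers of $\Lambda$, and $c,C>0$ are absolute constants. For PSD $K$, write $|h|_K=\sqrt{h^\top Kh}$.

A $T\times r$ matrix $Y$ with rows $Y_t$ is *$k$-isometric* if $\frac12|a|^2\le|\sum_ta_tY_t|^2\le2|a|^2$ for every $k$-sparse $a$. If $r\ge Ck\Lambda$, independent $N(0,1/r)$ entries give this property with probability at least $1-2e^{-cr}$ (Baraniuk et al., 2008). The following tool is also used.

**Lemma 1** (Tropp, 2011). *Let $X_k$ be a finite adapted sequence of symmetric matrices of dimension at most $T$. With probability at least $1-\delta$,*
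$$\textstyle\sum_kX_k\preceq\sum_k\log\mathbb E_{k-1}e^{X_k}+\ln(T/\delta)I.$$
*In particular, if $0\preceq X_k\preceq bI$, then with probability at least $1-2\delta$ each of $\sum_k X_k$ and $\sum_k\mathbb E_{k-1}X_k$ is at most twice the other plus $2b\ln(T/\delta)I$.*

The second statement follows by applying the first to $\pm X_k/b$.

## 3 Online Multi-Kernel Learning with Selected Kernels

This section relates the similarity graph to function approximation, and then shows that a pruning algorithm is optimal.

### 3.1 Similarity Graph Construction

For $\gamma>0$, let $\mathcal G_\gamma$ join distinct $i,j$ whenever $\Delta_{ij}\le\gamma$. Its independence number is $\alpha_\gamma$. Adjacent kernels can replace one another.

**Lemma 2.** *If $\Delta_{ij}\le\gamma$, every $f\in\mathbb B_i$ has an $f'\in\mathbb B_j$ with $\sum_t|f(x_t)-f'(x_t)|\le\gamma^{1/4}T$.*

*Proof.* The vectors $(f(x_t))_t$ with $f\in\mathbb B_i$ form a compact convex set with support function $|h|_{K_i}$. By (as3), $K_i\preceq K_j+\sqrt\gamma\,TI$, so $|h|_{K_i}\le|h|_{K_j}+\gamma^{1/4}\sqrt T|h|$. The set for $i$ therefore lies within Euclidean distance $\gamma^{1/4}\sqrt T$ of the set for $j$. Now apply Cauchy–Schwarz. ∎

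Conversely, the kernels of an independent set can be perturbed separately.

**Lemma 3.** *Let $V$ be independent in $\mathcal G_\gamma$. Suppose $K_0$ and $K_0+E_u$, $u\in V$, are PSD with diagonal at most 1, and all entries of each $E_u$ have magnitude at most $\sqrt\gamma/4$. Then some dictionary satisfies (as2) and (as3), has $K_u=K_0+E_u$ for $u\in V$, and involves at most one $E_u$ in each kernel.*

*Proof.* Put $\lambda_{iu}=(1-2\sqrt{\Delta_{iu}/\gamma})_+$ and $K_i=K_0+\sum_u\lambda_{iu}E_u$. By the triangle inequality, at most one $\lambda_{iu}$ is nonzero for each $i$. Thus $K_i$ is a convex combination of $K_0$ and some $K_0+E_u$. At most two terms contribute to $K_i-K_j$, and each is entrywise at most $2\sqrt{\Delta_{ij}/\gamma}\cdot\sqrt\gamma/4$. ∎

### 3.2 Kernel Selection

Algorithm 1 keeps a maximal independent set, which is also a dominating set. It then runs a standard two-kernel scheme (Seldin et al., 2014; Liao and Li, 2021).

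> **Algorithm 1: Pruned MKL**
>
> **Input:** threshold $\gamma$.
>
> **Initialize:** a maximal independent set $V$ of $\mathcal G_\gamma$, the rate $\eta=\sqrt{|V|/T}$, and $f_v=0$, $w_v=1$ for $v\in V$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $i\in V$ with probability proportional to $w_i$, and draw $j\in V$ uniformly. Select both.
> 2. Predict $f_i(x_t)$ and receive $\ell_t$.
> 3. Multiply $w_j$ by $\exp(-\eta[1+\ell_t(f_j(x_t))-\ell_t(0)])$.
> 4. Replace $f_j$ by the projection of $f_j-\eta\,\ell_t'(f_j(x_t))\kappa_j(x_t,\cdot)$ onto $\mathbb B_j$.

### 3.3 Regret Analysis

**Theorem 4.** *Let $\Psi=\sup_{0<\gamma\le1}\min\{\gamma^{1/4}T,\sqrt{\alpha_\gamma T}\}$. For every $\Delta$, $T$ and $M\ge2$,*
$$\frac{c\,\Psi}{M^{3/2}\Lambda^2}\le R^{\rm sel}(\Delta,M)\le C\Lambda\Psi.$$
*The lower bound holds for the absolute loss, even if selecting a kernel reveals its explicit feature vector.*

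*Proof.* See Appendix A. ∎

**Comparison with fixed experts.** Suppose the losses of $N$ fixed experts differ by at most $\varepsilon$. Two observations per round then give regret of order $\varepsilon\sqrt{NT\ln N}$, apart from lower-order terms (Thune and Seldin, 2018). For $N$ kernels at mutual squared distance $\gamma$, Lemma 2 would suggest regret $\sqrt T+\gamma^{1/4}\sqrt{NT}$. Theorem 4 shows that the truth is $\sqrt T+\min\{\gamma^{1/4}T,\sqrt{NT}\}$.

The reason is that kernels must be trained. In the hard instance, all kernels share their features except for one of small magnitude. To decide whether that feature is useful, the learner must refit all the shared coefficients.

## 4 Online Multi-Kernel Learning with Sampled Entries

In the entry model, the difference between two similar kernels can be examined through a few scattered entries. Fix an integer $1\le n\le T$. Put $\vartheta=T^2/n$ and $\theta_*=C_0\Lambda^6\vartheta$, where $C_0$ is a large constant. The algorithm has three ingredients.

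**Forest.** Consider the scales $\gamma_k=4^{-k}n^{-2/3}$, $k\ge0$, that are at least $n^{-2}$. Choose nested sets $V_0\subseteq V_1\subseteq\cdots$ with $V_k$ maximal independent in $\mathcal G_{\gamma_k}$. The members of $V_0$ are roots. Each $v\in V_k\setminus V_{k-1}$ receives a parent $v'\in V_{k-1}$ with $\Delta_{vv'}\le4\gamma_k$. Every kernel is within squared distance $4n^{-2}$ of a forest vertex.

**Layers.** Each vertex $v$ is split using nested Nyström approximations (Williams and Seeger, 2000; cf. Musco and Musco, 2017). Let $r$ range over the powers of two in $[1,n]$. Give each round an independent uniform mark in $[0,1]$, and call the round an *$r$-landmark* if its mark is at most $r/T$.

Let $\phi_t=\kappa_v(x_t,\cdot)$. Let $P_{r,t}$ project onto the span of $\phi_s$ over the $r$-landmarks $s<t$, with $P_{1/2,t}=0$. Define the Gram matrices
$$A_{v,r}=\operatorname{Gram}\big((P_{r,t}-P_{r/2,t})\phi_t\big)_t,\qquad B_{v,r}=\operatorname{Gram}\big((I-P_{r,t})\phi_t\big)_t.$$
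Entry $(s,t)$ of $A_{v,r}$ needs only kernel values among the landmarks that have arrived, and between those landmarks and $x_s,x_t$. The same entry of $B_{v,r}$ also needs $K_v(s,t)$.

**Monitors.** Let $g\in[-1,1]^T$ collect the gradients, and let $g_I$ be $g$ zeroed outside an interval $I$. A monitor estimates $g_I^\top Xg_I$ for certain matrices $X$.

- A non-root $v\in V_k\setminus V_{k-1}$ watches $X=K_v-K_{v'}$. It samples each ordered pair $(s,t)$ with probability $p=\gamma_kn^2/T^2$. It sums $g_sg_tX_{st}/p$ over the sampled pairs in $I^2$.
- A root watches $A_{v,r}$ for all $r\le r_*$, and also $B_{v,r_*}$, where $r_*$ is the largest power of two not exceeding $n^{2/3}$. For a matrix with index $r$, it samples each round with probability $p=n/(T\sqrt r)$. It sums $g_sg_tX_{st}/p^2$ over sampled $s\ne t$ in $I$.

Each reported estimate is the median of $C\Lambda$ independent repetitions.

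Algorithm 2 combines these ingredients. The matrix $X^{>\tau}$ is $X$ with its first $\tau$ rows and columns zeroed. The number $D_{st}$ counts the dyadic intervals in $[T]$ containing both $s$ and $t$. The prediction rule is a form of defensive forecasting (Vovk et al., 2005).

> **Algorithm 2: Similarity Forest MKL**
>
> **Enroll**$(v,j,\tau)$: Append $v$ to list $j$, and let $k$ be its position. For each $r$, with probability $p=\min\{1,n/(kr)\}$, add the term $A_{v,r}^{>\tau}/(kp)$ to $S$. Start a fresh monitor for $v$ at time $\tau$.
>
> **Initialize:** set $S=0$, and call Enroll$(v,0,0)$ for every forest vertex.
>
> **For** $t=1,\dots,T$:
> 1. Compute $c_t=\sum_{s<t}g_sD_{st}S_{st}$ and $\mu_t=(\sum_{s<t}g_s\hat y_s)_+$.
> 2. Predict a minimizer $\hat y_t$ of $c_ty+\mu_ty^2/2$ over $[-1,1]$.
> 3. Take $g_t\in\partial\ell_t(\hat y_t)$. Reset it to 0 if $|\hat y_t|=1$ and $g_t\hat y_t<0$.
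> 4. A monitor started at $\tau$ raises an *alarm*, and stops, if one of its estimates is at least $\theta_*$ for some interval $I\subseteq(\tau,t]$.
> 5. On the $j$-th alarm of $v$, call Enroll$(v,j,t)$ if $j\le\log_2N$.

The matrix $S$ is stored as a list of terms, and its entries are computed only when needed.

**Theorem 5.** *Let $\Phi(n)=nT+n^2\sup_{n^{-2}\le\gamma\le n^{-2/3}}\gamma\alpha_\gamma$. For every $\Delta$, $T$ and $1\le n\le T$:*

*(a) With a budget of $\tilde O(\Phi(n))$ entries, Algorithm 2 has regret at most $C\Lambda^6T/\sqrt n$, even against the convex hull of $\bigcup_i\mathbb B_i$.*

*(b) If $Q\le c\,\Phi(n)$, then $R^{\rm ent}(\Delta,Q)\ge cT/(\Lambda\sqrt n)$.*

*Consequently $R^{\rm ent}(\Delta,Q)=\tilde\Theta(T/\sqrt{n_Q})$, where $n_Q$ is the largest $n\le T$ with $\Phi(n)\le Q$, or 1 if there is none.*

*Proof.* Parts (a) and (b) are proved in Appendices B and C. Since $\alpha_\gamma$ is nonincreasing, the second term of $\Phi(n)$ equals $\sup_{\gamma\ge n^{-2}}\min\{\gamma n^2,n^{4/3}\}\alpha_\gamma$. Hence $\Phi(n)/n$ is nondecreasing. The last claim follows from (a) with $n=n_Q/\Lambda^{O(1)}$, and from (b) with $n=Cn_Q$. If either value leaves $[1,T]$, use $c\sqrt T\le R^{\rm ent}\le T$ instead. ∎

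**Computational Complexity.** The term $nT$ is the cost of predicting, and it is already necessary for one kernel. Each further kernel at squared distance $\gamma$ from those already covered costs $\min\{\gamma n^2,n^{4/3}\}$ entries, and nothing if $\gamma<n^{-2}$. Squared $L^2$ distance is thus the natural unit of cost in this model. The arithmetic of Algorithm 2 is polynomial, but is not claimed to be optimal.

## 5 Examples

Index the dictionary by a grid of mesh $1/T$ in $[0,1]^p$, with $p$ fixed, and let $\sqrt\Delta$ be Euclidean distance. This describes kernels that are Lipschitz in $p$ hyperparameters. Then $\alpha_\gamma\asymp\gamma^{-p/2}$ for $T^{-2}\le\gamma\le1$, and the minimax regrets, up to logarithms, are as follows.

| Resource | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| A fixed number $M\ge2$ of kernels per round | $T^{3/4}$ | $T^{5/6}$ | $T^{1-1/(2p+2)}$ |
| $T^2$ entries (one kernel matrix) | $T^{1/2}$ | $T^{1/2}$ | $T^{1-1/p}$ |

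In the entry model, two hyperparameters can be tuned at essentially no cost, and a third cannot. Gaussian kernels are 1-Lipschitz in the logarithm of the bandwidth, in every input dimension. The upper bounds for $p=1$ therefore cover all their bandwidths in any fixed range.

## 6 Conclusion

The independence numbers of the similarity graphs determine the minimax regret in both models. With boundedly many kernels per round, no use of the graph improves on pruning by more than logarithmic factors. With sampled entries, the graph yields further polynomial savings.

The lower bounds concern the worst dictionary consistent with $\Delta$, so a specific family such as the Gaussian kernels may be easier. The sharp dependence on a polynomially large $M$, and the rates for smooth losses, remain open.

## Appendix A: Proof of Theorem 4

**Upper bound.** Let $a=|V|\le\alpha_\gamma$. Kernel $v$ is updated with probability $1/a$, independently of the past. Apply the online gradient descent inequality on its update rounds and take expectations. Its iterates then have regret at most $a/(2\eta)+\eta T/2$ against $\mathbb B_v$ over all rounds.

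The shifted losses in step 3 lie in $[0,2]$. The exponential weights inequality likewise bounds the expected regret against the iterates of $v$ by $a\ln a/\eta+2\eta T$. With Lemma 2, the total regret is at most
$$\gamma^{1/4}T+(3+\ln N)\sqrt{\alpha_\gamma T}.$$
If $\Psi<T/2$, take $\gamma=(2\Psi/T)^4$. The definition of $\Psi$ then forces $\sqrt{\alpha_\gamma T}\le\Psi$. Otherwise predict 0, which has regret at most $T$.

**Lower bound.** The proof needs two noise laws. One must hide a small signal, the other must have small mean absolute value, and Gaussian smoothing must make them indistinguishable. The construction uses moment matching, as in Cai and Low (2011). Kong and Valiant (2018) study the related problem of estimating the best linear loss from few samples.

**Lemma 6.** *Let $L$ be a sufficiently large integer, $0<s\le1$, and $\tau=C2^{-L/2}$. There are laws $P_0,P_1$, both with $\mathbb Ee^{|\zeta|}\le C$, such that:*

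1. *$P_0$ is the convolution of $N(0,s/\sqrt L)$ with another law.*
2. *$\mathbb E_{P_1}|\zeta|\le s\sqrt L$.*
3. *The mixture $P_1'=(1-\tau)P_1+\tau\,\mathrm{Cauchy}$ satisfies $P_1'*N(0,1)\ge(1-\tau)\,P_0*N(0,1)$ as measures.*

*Proof.* Let $X+L$ be binomial with parameters $(2L,1/2)$. For $i\in\{0,1\}$, let $\nu_i$ put mass $2s\Pr(X=j)$ at $j/\sqrt L$ for each $j\equiv i\pmod 2$. Each $\nu_i$ has total mass $s$. Let $P_i$ have characteristic function $e^{-\psi_i}$, where
$$\psi_i(\omega)=\int\frac{1-\cos\omega x}{x^2}\,\nu_i(dx).$$
This is the law of a Gaussian with variance $\nu_i(\{0\})$ plus a compound Poisson variable with jump intensity $x^{-2}\nu_i(dx)$ on $x\neq0$.

Claim 1 follows from $\Pr(X=0)\ge1/(2\sqrt L)$. Claim 2 follows from $\int|x|^{-1}d\nu_1\le s\sqrt L$. For the exponential moment, $\ln\mathbb Ee^{\pm\zeta}\le\frac12\int\cosh x\,d\nu_i\le e^{1/4}$.

Next, $(\psi_0-\psi_1)''=2s\sin^{2L}(\omega/(2\sqrt L))$, so $|\psi_0-\psi_1|\le\omega^2(\omega^2/4L)^L$. Let $p_i$ be the density of $P_i*N(0,1)$. Fourier inversion gives
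$$\|p_0-p_1\|_\infty\le(2L+1)!!\,(4L)^{-L}\le2^{-L}.$$
The exponential moment gives $p_0(x)\le Ce^{-|x|}$. Hence $p_0(x)-p_1(x)\le C2^{-L/2}e^{-|x|/2}$. The smoothed Cauchy density is at least $c/(1+x^2)$, which proves claim 3. ∎

*The instance.* Fix $\gamma\le1$ and an independent set $V$ of size $\alpha_\gamma$. Choose $L=O(\Lambda)$ with $\tau T\le10^{-3}$, and set
$$\eta=\frac{10^{-4}}{ML},\quad s=100M\sqrt L\,\eta^2,\quad m=\Big\lceil\frac{100MT}{\alpha_\gamma}\Big\rceil,\quad\beta=\frac{c\min\{\gamma^{1/4},m^{-1/2}\}}\Lambda,\quad\epsilon=\beta\eta.$$
Fix a public $m$-isometric matrix $Y$ with $O(m\Lambda)$ columns. Draw independent uniform signs $\sigma_t$, vectors $w_u\sim N(0,2I)$, and noises $\zeta_{u,t}$. For $u\in V$, define
$$h_{u,t}=\beta\big(\eta\sigma_t-\langle w_u,Y_t\rangle+\zeta_{u,t}\big).$$
Apply Lemma 3 with $K_0=YY^\top/4$ and $E_u=4h_uh_u^\top$, and use the losses $\ell_t(y)=|y-\epsilon\sigma_t|$. Kernel $u$ has features $(Y_t/2,2h_{u,t})$. Selecting any kernel reveals at most one number $h_{u,t}$.

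Under $\mathbb P_0$, all noises have law $P_0$. Under $\mathbb P_u$, the noises of $u$ have law $P_1'$ instead. Here and in Appendix C, the learner is extended arbitrarily, within its budget, to inadmissible answers.

Let $\mathcal A$ be the event that no Cauchy component is drawn, all $|h_{v,t}|\le\gamma^{1/4}/4$, and $\beta^2|w_u|^2\le3/16$. For small $c$, $\mathbb P_u(\mathcal A)\ge0.99$. On $\mathcal A$ the instance is admissible, and the coefficient vector $(2\beta w_u,1/2)$ defines an $f\in\mathbb B_u$ with $f(x_t)=\epsilon\sigma_t+\beta\zeta_{u,t}$. By claim 2,
$$\mathbb E_u\Big[1_{\mathcal A}\sum_t\ell_t(f(x_t))\Big]\le\epsilon T/100.\tag{1}$$

*The learner fails under $\mathbb P_0$.* By claim 1, each noise contains an independent $N(0,100M\eta^2)$ summand. Reveal the rest of each noise and all the $w_v$. In round $t$ the learner then has at most $M$ independent observations from $N(\eta\sigma_t,100M\eta^2)$. Hence $\mathbb P_0(\sigma_t\hat y_t\le0)\ge0.46$. With probability at least $0.3$, there are therefore at least $T/5$ such rounds, and each costs at least $\epsilon$.

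Choose $u$ such that $h_u$ is read in at most $MT/\alpha_\gamma$ rounds in expectation under $\mathbb P_0$. Let $\mathcal B$ be the event that it is read in at most $m$ rounds and the total loss is at least $\epsilon T/5$. Then $\mathbb P_0(\mathcal B)\ge0.29$.

*The failure persists under $\mathbb P_u$.* Condition on $\sigma$, the learner's coins, and all $h_v$ with $v\ne u$. Fix a set $J$ of at most $m$ rounds. The Gaussian vector $(\langle w_u,Y_t\rangle)_{t\in J}$ has covariance $2Y_JY_J^\top\succeq I$. It is therefore a standard Gaussian vector plus an independent vector.

Apply claim 3 in each coordinate. The law of $(h_{u,t})_{t\in J}$ under $\mathbb P_u$ is at least $(1-\tau)^{|J|}\ge1/2$ times its law under $\mathbb P_0$. The event that $\mathcal B$ occurs and exactly the set $J$ is read depends only on these coordinates. Summing over $J$ gives $\mathbb P_u(\mathcal B)\ge0.145$.

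Together with (1), this yields
$$\mathbb E_u[1_{\mathcal A}\cdot\text{regret}]\ge(0.135/5-0.01)\,\epsilon T\ge\frac{c}{M^{3/2}\Lambda^2}\min\{\gamma^{1/4}T,\sqrt{\alpha_\gamma T}\}.$$
Some admissible instance has at least this regret. Taking the supremum over $\gamma$ proves Theorem 4. ∎

## Appendix B: Proof of Theorem 5(a)

Here "with high probability" means with failure probability at most $(2NT)^{-10}$. Write $\tilde K_v=\sum_rA_{v,r}$.

**Lemma 7.** *With high probability, for all $v$ and $r$, there are at most $C\Lambda r$ $r$-landmarks, and $\|A_{v,r}\|,\|B_{v,r}\|\le C\Lambda T/r$. In that case, every matrix $X$ watched by $v$ satisfies*
$$h^\top Xh\le2\Lambda|h|^2_{\tilde K_v}+C\Lambda\vartheta\qquad\text{for all }h\in[-1,1]^T.\tag{2}$$

*Proof.* The count follows from a Chernoff bound. The residual $\rho_t=(I-P_{r,t})\phi_t$ is determined by earlier marks. The residuals of the landmarks are mutually orthogonal and have norm at most 1, so the sum of their outer products is at most $I$. Lemma 1 gives $(r/T)\sum_t\rho_t\rho_t^\top\preceq C\Lambda I$, which bounds $\|B_{v,r}\|$. The vectors defining $A_{v,r}$ are differences of two such residuals, and $\|B_{v,1/2}\|\le T$. This bounds $\|A_{v,r}\|$.

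Let $\bar r>n/2$ be the largest index. By telescoping, each of $|h|_{K_v}$, $|h|_{A_{v,r}}$ and $|h|_{B_{v,r}}$ is at most $\sum_{r'}|h|_{A_{v,r'}}+|h|_{B_{v,\bar r}}$. Cauchy–Schwarz and $K_v-K_{v'}\preceq K_v$ give (2). ∎

From now on, condition on marks for which Lemma 7 holds.

**Lemma 8.** *With high probability, every estimate $\hat q$ of a value $q=g_I^\top Xg_I$ satisfies $|\hat q-q|\le|q|/2+C\Lambda\vartheta$.*

*Proof.* First fix $h=g_I$. For a non-root, one repetition is unbiased and has variance at most $\|X\|_F^2/p\le4\vartheta^2$.

For a root, omitting the diagonal causes bias at most $T\le\vartheta$. Expanding in the centered sampling indicators bounds the variance by
$$\frac8p\big(|Xh|^2+T\big)+\frac2{p^2}\|X\|_F^2\le C\Lambda(\vartheta q+\vartheta^2).$$
The inequality uses $|Xh|^2\le\|X\|q$ and $\|X\|_F^2\le\|X\|T$. Chebyshev's inequality, the median and a union bound prove the claim when $g$ is independent of the monitor's sample.

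To remove this proviso, consider the run in which one given monitor never raises an alarm. Its gradients are independent of that monitor's sample. They agree with the true gradients up to and including the alarm round. Apply the argument to this run for each monitor, and take a union bound. ∎

For large $C_0$, an alarm therefore certifies some $q\ge\theta_*/3$. On an interval with no alarm, all watched values are at most $3\theta_*$.

Let $S$ now denote the final matrix, and let $\circ$ be the entrywise product. For $s\le t$, the entry $S_{st}$ is already final at the start of round $t$. Also, $g^\top(D\circ X)g=\sum_{I\text{ dyadic}}g_I^\top Xg_I$ and $D_{tt}\le\Lambda$.

**Lemma 9.** *With high probability, each vertex raises at most $\log_2N$ alarms, and $\sum_tg_t\hat y_t\le C\Lambda^2\sqrt T$.*

*Proof.* A term of $S$ has weight $1/(kp)=\max\{1/k,r/n\}\le1$, and its conditional expected weight is $1/k$. If $p<1$, the term has norm at most $C\Lambda T/n$. If $p=1$, it equals its conditional expectation. Applying Lemma 1 along the sequence of enrollments gives
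$$\sum_{\text{terms of }S}\frac1{kp}\le C\Lambda^3,\qquad\sum_{\text{enrollments}}\frac1k\tilde K_v^{>\tau}\preceq2S+\frac{C\Lambda^2T}nI.\tag{3}$$

Steps 2 and 3 of the algorithm ensure $g_t(c_t+\mu_t\hat y_t)\le0$. The potential
$$\sum_{s,s'\le t}g_sg_{s'}D_{ss'}S_{ss'}+\mu_{t+1}^2$$
therefore grows by at most $D_{tt}S_{tt}+1$ in round $t$. By (3), it ends below $C\Lambda^4T$. This proves the second claim. With the second part of (3), it also gives
$$\sum_{\text{enrollments}}\frac1k\,g^\top(D\circ\tilde K_v^{>\tau})g\le C\Lambda^4\vartheta.\tag{4}$$

Suppose the monitor of an enrollment raises an alarm. By (2), some interval $I$ after $\tau$ has $|g_I|_{\tilde K_v}^2\ge c\theta_*/\Lambda$. This interval is a disjoint union of at most $2\Lambda$ dyadic intervals. Hence $g^\top(D\circ\tilde K_v^{>\tau})g\ge c\theta_*/\Lambda^2$.

Let $N_j$ count the vertices with at least $j$ alarms. Every position in list $j$ is at most $N_j$, so (4) gives
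$$N_{j+1}\cdot c\theta_*/\Lambda^2\le N_j\cdot C\Lambda^4\vartheta.$$
For large $C_0$, this means $N_{j+1}\le N_j/2$ for all $j\le\log_2N$. ∎

**Regret.** Fix a forest vertex $v$. Its path to the root has $O(\Lambda)$ vertices. Their alarms split $[T]$ into $O(\Lambda^2)$ single rounds and alarm-free intervals.

On such an interval, the root has $|g_I|_K\le C\Lambda\sqrt{\theta_*}$. Each edge of the path adds at most $3\theta_*$ to the squared norm. Summing over the pieces gives
$$|g|_{K_v}\le C\Lambda^3\sqrt{\theta_*}\le C\Lambda^6T/\sqrt n.$$
Every other kernel $i$ has a forest vertex $v$ with $|g|^2_{K_i}\le|g|_{K_v}^2+2\vartheta$.

For $|y|\le1$, we have $\ell_t(\hat y_t)-\ell_t(y)\le g_t(\hat y_t-y)$. This remains true when $g_t$ is reset, since the left side is then nonpositive. The regret against the convex hull is therefore at most $\sum_tg_t\hat y_t+\max_i|g|_{K_i}$, which is the required bound.

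**Cost.** A term of $S$ with index $r$ needs at most $C\Lambda rT$ entries, and $r\le n/(kp)$. By (3), prediction costs $\tilde O(nT)$.

With high probability, every monitor's sample size is at most $C\Lambda$ times its mean. A non-root monitor at scale $k$ then costs $\tilde O(\gamma_kn^2)$. A root monitor costs
$$\tilde O(n\sqrt{r_*}+r_*^2+n^2/r_*)=\tilde O(\gamma_0n^2).$$
Each vertex starts at most $\Lambda$ monitors, and $|V_k|\le\alpha_{\gamma_k}$. The total is $\tilde O(\Phi(n))$.

If the budget is ever exhausted, predict 0 thereafter. The failure events contribute $O(1)$ to the expected regret. ∎

## Appendix C: Proof of Theorem 5(b)

We may assume that $T$ exceeds an absolute constant. The main task is to hide a rank-one signal from adaptive queries to a PSD matrix.

Fix integers $d,r$ with $C_1d\Lambda^4\le r\le e^{10\Lambda}$, where $C_1$ is large. View a set $\mathcal E$ of at most $d^2$ off-diagonal queries as a graph on $[T]$. A vertex is *heavy* if its degree exceeds $d$, and *light* otherwise. There are at most $2d$ heavy vertices. An edge is light if both its endpoints are light.

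**Lemma 10.** *There are $2d$-isometric $Y,Y'\in\mathbb R^{T\times r}$ for which the matrices $m_{st}=Y_sY_t'^\top+Y_tY_s'^\top$ have the following property. For every such $\mathcal E$, and every $a\in\mathbb R^{\mathcal E}$ supported on light edges, there is a unique $\Gamma_{\mathcal E}(a)\in\operatorname{span}\{m_e:e\in\mathcal E\}$ with $\langle\Gamma_{\mathcal E}(a),m_e\rangle=a_e$ for all $e\in\mathcal E$. It satisfies $\|\Gamma_{\mathcal E}(a)\|_F\le C|a|$.*

*Proof.* Take independent $N(0,1/r)$ entries. Let $\mathcal M$ consist of the $T\times T$ matrices of unit Frobenius norm with at most $d$ nonzeros in each row and column, and at most $2d^2$ in total. We first show that, with probability $1-Ce^{-cr}$,
$$\|Y^\top AY'\|_F\ge1/2\quad\text{for all }A\in\mathcal M.\tag{5}$$

Condition on a $2d$-isometric $Y'$, so that $\frac12\le\|AY'\|_F^2\le2$. We cover $\mathcal MY'$ in operator norm by Maurey's sampling method. For $0<u\le1$, keep each nonzero $A_{st}$ independently with probability
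$$p_{st}=\min\Big\{1,\ \frac\Lambda{u^2}\Big(|A_{s\cdot}|^2+|A_{\cdot t}|^2+\frac1d\Big)+\frac\Lambda u|A_{st}|\Big\},$$
and divide it by $p_{st}$. The result $\hat A$ has entries bounded by 1, and at most $6\Lambda d/u^2$ nonzeros in expectation.

The independent summands of $(\hat A-A)Y'$ have norm at most $\sqrt2u/\Lambda$. Their left variance is diagonal and at most $2u^2/\Lambda$. Their right variance is at most $(u^2/\Lambda)\sum_t\omega_tY_t'Y_t'^\top$ for some $0\le\omega_t\le1$ with $\sum_t\omega_t\le d$. Such an $\omega$ is a convex combination of indicators of sets of size at most $d$, so this variance is also at most $2u^2/\Lambda$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives $\mathbb E\|(\hat A-A)Y'\|\le Cu$.

Rounding the entries of a suitable $\hat A$ shows that the log covering number at scale $u\ge1/d$ is at most $Cd\Lambda^2/u^2$. For smaller $u$, a volume bound on each support gives $Cd^2(\Lambda+\ln(1/u))$. The Dudley entropy integral is therefore at most $C\sqrt d\,\Lambda^2$.

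Now use Theorem 3.1 of Krahmer et al. (2014). Consider a family of matrices $X$ with Frobenius radius $b_F$, operator radius $b$, and operator-norm entropy integral $J$. For a standard Gaussian vector $\xi$ and $x\ge1$, with probability at least $1-2e^{-x}$,
$$\sup_X\big||X\xi|^2-\|X\|_F^2\big|\le C\big[(J+b\sqrt x)(J+b_F)+b^2x\big].$$
Apply this to $X=r^{-1/2}I_r\otimes(AY')^\top$ and $\xi=\sqrt r\operatorname{vec}Y$, with $x=cr$. Here $b_F\le\sqrt2$, $b\le\sqrt{2/r}$ and $J\le C/\sqrt{C_1}$. The deviation is at most $1/4$, which proves (5).

Next fix a set $H$ of at most $2d$ rounds. Project the rows of $Y$ off the span of $Y_H$, and those of $Y'$ off the span of $Y'_H$. Conditionally on $Y_H,Y'_H$, the other rows are independent Gaussians in dimension at least $r/2$. Thus (5) holds for them with a smaller constant. A union bound covers all $H$.

Take $H$ to be the heavy set. The projections annihilate $m_e$ for every non-light edge, so
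$$\Big\|\sum_{e\in\mathcal E}b_em_e\Big\|_F^2\ge c\sum_{e\text{ light}}b_e^2\qquad\text{for all }(b_e).$$
The functional $\sum b_em_e\mapsto\sum b_ea_e$ is therefore well defined and has norm at most $C|a|$. Its Riesz representative is $\Gamma_{\mathcal E}(a)$. ∎

Fix these $Y,Y'$. For independent standard Gaussian matrices $Z\in\mathbb R^{T\times r}$ and $W\in\mathbb R^{r\times r}$, define
$$F_{st}=r^{-1/2}\langle Z_s,Z_t\rangle+\langle W,m_{st}\rangle.$$

**Lemma 11.** *Let $\sigma\in\{\pm1\}^T$ and $\theta=c_2/d$, with $c_2$ small. For every deterministic algorithm making at most $d^2$ adaptive off-diagonal queries, the transcripts on $F$ and on $F+\theta\sigma\sigma^\top$ are within total variation distance $1/10$.*

*Proof.* **Step 1: absorbing the signal on a fixed graph.** Fix $\mathcal E$, with heavy set $H$. We treat the three kinds of edges in turn.

For edges inside $H$, let $p,p'$ be the least-norm solutions of $\langle Y_h,p\rangle=\langle Y'_h,p'\rangle=\sigma_h$ for $h\in H$. Then $|p|^2,|p'|^2\le4d$. Put $W_1=\theta pp'^\top/2$. The residual $a_{st}=\theta\sigma_s\sigma_t-\langle W_1,m_{st}\rangle$ vanishes inside $H$.

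Any $2d$ coordinates of $Yp$ have squares summing to at most $8d$. Hence $(Yp)_s^2\le4+\omega_s$, where $\omega\ge0$ vanishes on $H$ and sums to at most $8d$. The same holds for $Y'p'$. Since light degrees are at most $d$, it follows that $\sum_{\mathcal E}a_e^2\le C\theta^2d^2$.

For edges with one heavy endpoint, let $U_t$, for light $t$, be the least-norm solution of $r^{-1/2}\langle U_t,Z_h\rangle=a_{th}$ over its heavy neighbors $h$. Set $U_h=0$ on $H$. Set $U=0$ if $Z_H$ is rank deficient. Note that $U$ depends on $Z$ only through $Z_H$.

For light edges, let $W_2$ and $W_3$ be the images under $\Gamma_{\mathcal E}$ of
$$a_{st}-r^{-1/2}\big(\langle U_s,Z_t\rangle+\langle U_t,Z_s\rangle\big)\quad\text{and}\quad r^{-1/2}\langle U_s,U_t\rangle,$$
respectively, both restricted to light edges. The maps
$$\mathcal T^\pm_{\mathcal E}(Z,W)=\big(Z\pm U,\ W\pm(W_1+W_2)-W_3\big)$$
are shears, so they are bijections that preserve Lebesgue measure. When $Z/\sqrt r$ is $2d$-isometric, they change $F$ on $\mathcal E$ by exactly $\pm\theta\sigma\sigma^\top$. In that case $U,W_1,W_2,W_3$ all have Frobenius norm at most $Cc_2$. For $W_2$, this uses $\sum_{t\sim s}\langle U_s,Z_t\rangle^2/r\le2|U_s|^2$.

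Let $R_\pm$ be the Gaussian density at $\mathcal T_{\mathcal E}^\pm(Z,W)$ divided by the density at $(Z,W)$. Then
$$\ln(R_+R_-)=-\|U\|_F^2-\|W_1+W_2\|_F^2-\|W_3\|_F^2+2\langle W,W_3\rangle.\tag{6}$$

**Step 2: the last term of (6) on the adaptive graph.** Run the algorithm on $F$ and condition on $Z$. Let $\mathcal E_k$ consist of the first $k$ queries, and let $\mathcal E$ be the final graph. Apply Gram–Schmidt to the queried matrices $m_e$ to obtain $O_1,O_2,\dots$, with $O_k=0$ for a dependent query. The $O_k$ are predictable. Each $\xi_k=\langle W,O_k\rangle$ is conditionally standard Gaussian unless $O_k=0$.

Define a predictable symmetric matrix $D_k$ whose entry at a light edge $e$ of $\mathcal E_k$ is $\langle\Gamma_{\mathcal E_k}(1_e),O_k\rangle$, and whose other entries are zero. For $k\le l$, uniqueness shows that projecting $\Gamma_{\mathcal E_l}(b)$ onto the span of the first $k$ queries gives $\Gamma_{\mathcal E_k}(b|_{\mathcal E_k})$. Hence every $v$ supported on the finally light vertices satisfies
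$$\big\langle W,\Gamma_{\mathcal E}\big((v_sv_t)_{st}\big)\big\rangle=\tfrac12\sum_k\xi_k\,v^\top D_kv.$$

Let $l(s)$ be the last time at which $s$ is light. Let $b^s$ equal $v_t$ on each edge $st\in\mathcal E_{l(s)}$, and zero elsewhere. Then $(D_kv)_s=\langle\Gamma_{\mathcal E_{l(s)}}(b^s),O_k\rangle$ for $k\le l(s)$, and it is zero afterwards. By Bessel's inequality,
$$\sum_k|D_kv|^2\le C\sum_s\sum_{t\sim s}v_t^2\le Cd|v|^2.$$

Lemma 1 gives $-\lambda\sum_k\xi_kD_k\preceq\frac{\lambda^2}2\sum_kD_k^2+C\Lambda I$ with high probability. Take $\lambda=\sqrt{\Lambda/d}$ and evaluate this inequality on the columns of $U$. The result is
$$\langle W,W_3\rangle\ge-C\sqrt{d\Lambda/r}\,\|U\|_F^2.$$
Put $\delta=10^{-4}$. For small $c_2$, there is thus an event $\mathcal A$ of probability at least $1-\delta$ on which $Z/\sqrt r$ is $2d$-isometric and $\sqrt{R_+R_-}\ge1-\delta$.

**Step 3: comparing transcripts.** Let $\mathbb P_0$ and $\mathbb P_\pm$ be the transcript laws on $F$ and $F\pm\theta\sigma\sigma^\top$. Change variables by $\mathcal T_{\mathcal E}^\pm$, separately for each final graph. For any set $\mathcal B$ of transcripts, this gives
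$$\mathbb P_\mp(\mathcal B)\ge\mathbb E_0[1_{\mathcal A}1_{\mathcal B}R_\pm].$$
In particular, $\mathbb E_0[1_{\mathcal A}R_\pm]\le1$. So $\chi=|\sqrt{R_+}-\sqrt{R_-}|$ satisfies $\mathbb E_0[1_{\mathcal A}\chi^2]\le4\delta$. On $\mathcal A$ we have $R_-\ge2\sqrt{R_-}-1\ge1-2\delta-2\chi$. Therefore $\mathbb P_+(\mathcal B)\ge\mathbb P_0(\mathcal B)-3\delta-4\sqrt\delta$. ∎

To prove Theorem 5(b), it suffices to treat the two terms of $\Phi(n)$ separately.

**The similarity term.** Let $n^{-2}\le\gamma\le n^{-2/3}$ and $Q\le\gamma n^2\alpha_\gamma/100$. Set
$$d=\lceil n\sqrt\gamma\rceil\le2/\gamma,\qquad r=\lceil2C_1\Lambda^4/\gamma\rceil,\qquad\epsilon^2=\frac\theta{30\sqrt r}\ge\frac c{n\Lambda^2}.$$
Draw uniform signs $\sigma$, and use $\ell_t(y)=|y-\epsilon\sigma_t|$. For each $u$ in a maximum independent set of $\mathcal G_\gamma$, draw an independent copy $F_u$ of $F$. Call this law $\mathbb P_0$. Under $\mathbb P_u$, add $\theta\sigma\sigma^\top$ to $F_u$.

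Let $K_0$ be $(YY^\top+Y'Y'^\top)/10$ with its diagonal raised to 1. Let $E_u$ be $F_u/(30\sqrt r)$ with its diagonal removed. With probability at least $0.99$, all copies satisfy $\|W\|\le3\sqrt r$ and $|Z_t|^2\le2r$, and have off-diagonal entries of magnitude at most $C\sqrt\Lambda$.

On that event, $(YY^\top+Y'Y'^\top)/10+F_u/(30\sqrt r)$ is PSD with diagonal at most $27/30$. The entries of $E_u$ have magnitude at most $\sqrt\gamma/4$, so Lemma 3 applies. Under $\mathbb P_u$ we also have $K_u\succeq\epsilon^2\sigma\sigma^\top$, so some $f\in\mathbb B_u$ has zero loss.

Under $\mathbb P_0$, the sign $\sigma_t$ is independent of the past and of $\hat y_t$. The total loss is therefore at least $\epsilon T/2$ with probability at least $1/2$. Choose $u$ such that $F_u$ receives at most $d^2/100$ queries in expectation. With $\mathbb P_0$-probability at least $0.49$, the loss is at least $\epsilon T/2$ and $F_u$ receives at most $d^2$ queries.

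Condition on $\sigma$, the learner's coins and the other copies. Stop the learner if it exceeds $d^2$ queries to $F_u$. By Lemma 11, the same event has $\mathbb P_u$-probability at least $0.39$. Some admissible instance therefore has regret at least $\epsilon T/6\ge cT/(\Lambda\sqrt n)$.

**The prediction term.** Let $Q\le nT/4$. Draw the inputs uniformly from $2n$ points. Label half of the points $1/\sqrt{2n}$ and the other half $-1/\sqrt{2n}$, and use the absolute loss. Let every kernel be $1[x=x']$. The labeling has norm 1 and zero loss.

Reveal all past inputs to the learner and fix its coins. Suppose that in round $t$ it rules out $k_t$ points when all its comparisons of $x_t$ with earlier inputs return 0. It then makes at least $k_t/2$ queries in expectation. Its prediction is the same for all points not ruled out, and these include at least $n-k_t$ disjoint pairs with opposite labels. Its expected loss is thus at least $(1-k_t/n)/\sqrt{2n}$.

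Summing over the rounds gives regret at least $(T-2Q/n)/\sqrt{2n}\ge T/(2\sqrt{2n})$. Together with the similarity term, this proves Theorem 5(b). ∎
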